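\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\SH}{\mathcal{CDSH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Trade-off between Subsampling and Signal Strength in the Detection of Shearlet Features in Noisy Digital Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many inner products are needed to detect a large shearlet coefficient in a noisy $n\times n$ image. If they are chosen adaptively, then any number growing faster than $n^2/\log n$ attains the sharp detection boundary at all scales, and this order is optimal. We also find the optimal orders for stronger signals, for nonadaptive tests, and for the generalized likelihood ratio test with a subsampled shearlet system.
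\end{abstract}

\section{Introduction}

Edges in an image can be located and classified through the continuous shearlet transform \cite{KL,GLL}. This transform correlates the image with translates of the functions
\[
 y\mapsto a^{-3/4}\,\psi\Big(\frac{y_1-sy_2}{a},\frac{y_2}{\sqrt a}\Big),
\]
where $\psi\in L^2(\R^2)$ is a generator, $a$ is a scale and $s$ is a shear. On an $n\times n$ pixel image, the digitized system $\SH$ has about $n^4$ elements. Suppose that we observe
\begin{align}\label{eq:model}
 x(i)=\xi(i)+z(i),\qquad i\in I_n:=\{1,\dots,n\}^2,
\end{align}
with independent $z(i)\sim\mathcal N(0,1)$. We ask how many inner products with $x$ are needed to distinguish $\xi=0$ from a signal having a shearlet coefficient of size at least $A_n$.

Building on Arias-Castro, Donoho and Huo \cite{ADH}, Petersen \cite[Theorem 3.6]{Pet} treated the case $A_n=(1+\eta)\,2\sqrt{\log n}$ with fixed $\eta>0$. His theorem states that the generalized likelihood ratio test (GLRT) with an $\epsilon$-net of $O(n^2\log n)$ shearlets is asymptotically powerful. He asked whether this cardinality is minimal up to the logarithm, and how further subsampling can be traded against signal strength.

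Our main result, Theorem \ref{thm:main}, answers both questions and lowers both the signal strength and the number of inner products. Like the result of \cite{Pet}, it holds for compactly supported Lipschitz shearlets.
\begin{itemize}
\item With $M_n\to\infty$ adaptively chosen inner products, detection is possible \emph{if and only if}
\[
 A_n-2\sqrt{\log n}\to\infty\qquad\text{and}\qquad M_nA_n^2/n^2\to\infty .
\]
Thus optimal detection needs fewer inner products than there are pixels. A single test with $M_n\gg n^2/\log n$ detects features of every width $a$ down to the smaller threshold $2\sqrt{\log(en/a)}$.
\item For inner products chosen in advance, the critical signal strength is of order $n\sqrt{(\log M_n)/M_n}$. At the signal strength of \cite{Pet}, order $n^2$ of them are therefore necessary.
\item The smallest $\epsilon$-net of $\SH$ has order $n^2\epsilon^{-3}$ elements. The smallest GLRT that detects shearlets of amplitude $(1+\eta)\,2\sqrt{\log n}$ has order $n^2\eta^{-3/2}$ elements, even if $\eta\to0$ with $\eta\sqrt{\log n}\to\infty$.
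\end{itemize}
The tests in the first two statements use random vectors that are not themselves shearlets, and we count inner products rather than arithmetic operations. These tests require no bound on $\|\xi\|$. An $\epsilon$-net alone does not give this, since it reproduces a coefficient only up to $\epsilon\|\xi\|$. For this reason the argument of \cite[Theorem 3.4]{Pet} covers only signals whose norm is comparable to their largest coefficient. We instead cover $\SH$ by ellipsoids whose squared semiaxes sum to $O(n^2)$.

Scale-dependent thresholds go back to D\"umbgen and Spokoiny \cite{DS}; see also \cite{CW,PWM}. The closest results are those of Sharpnack and Arias-Castro \cite{SA}, who obtain the exact asymptotic power of scans over nets of rectangles, and of Sharpnack \cite{Sh}, who scans over nets of dilated and translated patterns. These works construct sufficient nets, whereas we also bound the size of every successful test from below. The relation between mismatch and net size is familiar from template banks \cite{Al}. Horev et al.\ \cite{HNAGB} study a trade-off for long edges when only some pixels are read, and Arias-Castro \cite{AC} studies linear measurements that each carry fresh noise. Our tests borrow grouping and random projection from the search for large coordinates of a vector \cite{CCF,IPW,KW}, where adaptivity is known to help, and early stopping from sequential testing \cite{MN}.

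Subsection \ref{sec:setup} specifies the testing problem, and Subsection \ref{sec:cell} treats one small family of test functions. Subsections \ref{sec:general} and \ref{sec:lower} give upper and lower bounds for general systems. In Subsection \ref{sec:shearlets} we verify their hypotheses for shearlets and prove the main theorem.

\section{Detection from Few Inner Products}

\subsection{Problem Setup}\label{sec:setup}

We write $P_\xi$ for probabilities in the model \eqref{eq:model} and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We often omit the index $n$.

\begin{definition}
An \emph{$M$-test} chooses at most $M$ vectors $v_1,v_2,\ldots\in\R^{I_n}$, observes the numbers $\ip{x}{v_k}$, and then accepts or rejects the hypothesis $\xi=0$. It may use a random seed independent of $x$, and $v_k$ may depend on the earlier observations. It is \emph{nonadaptive} if the $v_k$ depend only on the seed. A \emph{GLRT of size $M$} is given by fixed unit vectors $h_1,\dots,h_M$ and thresholds $q_1,\dots,q_M$, and rejects if $|\ip{x}{h_k}|>q_k$ for some $k$.

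The \emph{risk} of a test against a set of signals $\cX$ is
\[
 P_0\{\text{reject}\}+\sup_{\xi\in\cX}P_\xi\{\text{accept}\}.
\]
As in \cite{ADH}, a sequence of tests is \emph{asymptotically powerful} if its risk tends to zero.
\end{definition}

For a system $\cG_n$ of unit vectors and $A\ge0$ we consider the alternatives
\[
 \cX(A):=\Big\{\xi:\max_{g\in\cG_n}|\ip{\xi}{g}|\ge A\Big\}
 \qquad\text{and}\qquad
 \cX^\circ(A):=\{Ag:g\in\cG_n\}\subset\cX(A).
\]
An \emph{$\epsilon$-net} of a set of vectors is a subset that comes within Euclidean distance $\epsilon$ of every element. We use Dudley's entropy bound, Gaussian concentration and Slepian's inequality in their usual forms \cite{BLM,Ve}. We also use the Chernoff bounds for a $\chi^2_r$ variable: the quantity $(ye^{1-y})^{r/2}$ bounds $P\{\chi_r^2\le yr\}$ for $0<y<1$ and $P\{\chi^2_r\ge yr\}$ for $y>1$, and
\begin{align}\label{eq:chi}
 P\{|\chi_r^2/r-1|>\epsilon\}\le 2e^{-r\epsilon^2/8},\qquad 0<\epsilon<1 .
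\end{align}

\subsection{Detecting a Feature in a Single Cell}\label{sec:cell}

Let $\cC$ be a finite set of unit vectors. We want to control all coefficients $\ip{x}{g}$, $g\in\cC$, by one quadratic form. For a positive semidefinite matrix $Q$ we write $Q(x):=\ip{x}{Qx}$.

\begin{definition}
The matrix $Q$ \emph{dominates} $\cC$ if $\ip{x}{g}^2\le Q(x)$ for all $x\in\R^{I_n}$ and $g\in\cC$. The \emph{weight} $\wt(\cC)$ is the least trace of a dominating matrix.
\end{definition}

Adding dominating matrices shows that $\wt(\cC\cup\cC')\le\wt(\cC)+\wt(\cC')$.

\begin{lemma}\label{lem:noise}
The set $\cC$ is dominated by a matrix $Q_\cC$ such that
\[
 P\{Q_\cC(z)>y\}\le \exp\big(\wt(\cC)/2-y/8\big)\qquad\text{for all }y>0 .
\]
\end{lemma}
\begin{proof}
Let $Q$ be a dominating matrix of least trace, and let $\Pi$ project onto its eigenspaces with eigenvalue greater than one. For $g\in\cC$,
\[
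 \ip{x}{g}^2\le2\ip{\Pi x}{g}^2+2\ip{x-\Pi x}{g}^2\le 2\|\Pi x\|^2+2Q(x-\Pi x)=:Q_\cC(x).
\]
The eigenvalues $\mu_k$ of $Q_\cC$ lie in $[0,2]$ and sum to at most $2\wt(\cC)$. Hence $\E e^{Q_\cC(z)/8}=\prod_k(1-\mu_k/4)^{-1/2}\le e^{\wt(\cC)/2}$, and Markov's inequality applies.
\end{proof}

A \emph{probe} of $\cC$ is an inner product $Y_k=\ip{x}{Q_\cC^{1/2}\gamma_k}$, where $\gamma_k$ is a fresh standard Gaussian vector drawn from the seed. For fixed $x$, the sum $S_r:=Y_1^2+\dots+Y_r^2$ is distributed as $Q_\cC(x)\chi_r^2$.

Let $0<\theta\le1/12$. To \emph{screen $\cC$ at height $A$}, we take probes one at a time and discard $\cC$ at the first $r$ with $S_r<\theta rA^2$. We call $\cC$ \emph{quiet} if $Q_\cC(x)\le\theta A^2/8$.

\begin{lemma}\label{lem:screen}
Screening has the following properties, where $x$ is fixed in (i) and (ii).
\begin{enumerate}
\item[(i)] If $|\ip{x}{g}|\ge A$ for some $g\in\cC$, then $P\{S_r<\theta rA^2\}\le(e\theta)^{r/2}$. The probability that $\cC$ is ever discarded is at most $4\sqrt\theta$.
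\item[(ii)] If $\cC$ is quiet, then $P\{S_r\ge\theta rA^2\}\le e^{-2r}$. The expected number of probes is at most $2$.
\item[(iii)] If $\wt(\cC)\le\theta A^2/64$, then $P_0\{\cC\text{ is not quiet}\}\le e^{-\theta A^2/128}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $Q_\cC(x)\ge A^2$. We apply the Chernoff bound with $y=\theta$ and sum over $r$, using $e\theta\le1/4$. In (ii) we take $y=8$. The expected number of probes is then at most $\sum_{r\ge0}e^{-2r}\le2$. Part (iii) follows from Lemma \ref{lem:noise}.
\end{proof}

With more probes one can estimate every coefficient. This is the Johnson--Lindenstrauss argument \cite{JL}, which also underlies compressive matched filtering \cite{MR}.

\begin{lemma}\label{lem:estimate}
From $r$ probes one can compute numbers $\hat Q$ and $\hat c_g$, $g\in\cC$, with the following property. For every $x$ and $0<\epsilon<1$, with probability at least $1-(4|\cC|+2)e^{-r\epsilon^2/8}$,
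\[
 |\hat Q-Q_\cC(x)|\le\epsilon\, Q_\cC(x)\qquad\text{and}\qquad
 |\hat c_g-\ip{x}{g}|\le\epsilon\sqrt{Q_\cC(x)}\quad\text{for all }g\in\cC .
\]
\end{lemma}
\begin{proof}
By domination, the functional $Q_\cC^{1/2}x\mapsto\ip{x}{g}$ is well defined and has norm at most one. Thus $g=Q_\cC^{1/2}b_g$ with $\|b_g\|\le1$. Put $B(v,v'):=r^{-1}\sum_{k\le r}\ip{\gamma_k}{v}\ip{\gamma_k}{v'}$ and $y:=Q_\cC^{1/2}x$. The numbers $\hat Q:=B(y,y)$ and $\hat c_g:=B(y,b_g)$ depend on $x$ only through the probes.

The case $y=0$ is trivial, so by homogeneity we may assume $\|y\|=1$. By \eqref{eq:chi}, with the stated probability we have $|B(v,v)-\|v\|^2|\le\epsilon\|v\|^2$ for $v=y$ and for all $v=y\pm b_g$. Polarization gives $|\hat c_g-\ip{y}{b_g}|\le\epsilon(1+\|b_g\|^2)/2\le\epsilon$, and $\ip{y}{b_g}=\ip{x}{g}$.
\end{proof}

\section{Multiscale Structures}

\subsection{General Framework}\label{sec:general}

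We now apply these procedures to systems that split into many sets of small weight.

\begin{definition}\label{def:regular}
A sequence of systems $\cG_n$ of unit vectors on $I_n$, $n\ge2$, is \emph{regular} if there is a constant $K\ge2$ such that $|\cG_n|\le n^K$ and $\cG_n$ is a union of \emph{cells} with the following properties. Each cell has an integer \emph{level} $j$ with $1\le2^j\le n$, and
\begin{enumerate}
\item[(R1)] there are at most $Kn^24^{-j}$ cells of level $j$;
\item[(R2)] each cell of level $j$ has weight at most $K(j+1)$;
\item[(R3)] for $0<\epsilon\le1$, each cell has an $\epsilon$-net with at most $K\epsilon^{-4}$ elements.
\end{enumerate}
\end{definition}

The weights of all cells sum to $O(n^2)$. Hence any collection of cells of weight at most $W/2$ can be merged greedily into
\begin{align}\label{eq:groups}
 \text{at most }1+Cn^2/W\text{ \emph{groups}, each of weight at most }W .
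\end{align}
The critical threshold at level $j$ is $u_j:=2\sqrt{\log(en2^{-j})}\ge2$. We need the following multiscale bound, which is of the type introduced in \cite{DS}.

\begin{lemma}\label{lem:null}
Let $\cG_n$ be regular and $b_n\to\infty$. With probability tending to one, $|\ip{z}{g}|\le u_j+b_n/\sqrt{u_j}$ for all $j$ and all $g$ in cells of level $j$.
\end{lemma}
\begin{proof}
For $v\ge2$, split a cell into at most $Kv^4$ pieces of diameter at most $2/v$. By (R3) and Dudley's bound, the maximum of $\ip{z}{g}$ over a piece has mean at most $m:=C\sqrt{\log v}/v$. By Gaussian concentration it exceeds $v$ with probability at most $e^{-v^2/2+vm}\le Cve^{-v^2/2}$. Thus the maximum of $|\ip{z}{g}|$ over the cell exceeds $v$ with probability at most $Cv^5e^{-v^2/2}$.

There are at most $Ke^{u_j^2/2}$ cells of level $j$. Taking $v=u_j+b/\sqrt{u_j}$ with $b\ge1$, we bound the total failure probability by
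\[
 C(1+b)^5\sum_ju_j^5e^{-b\sqrt{u_j}}\le C(1+b)^5e^{1-b}\sum_ju_j^5e^{-\sqrt{u_j}} .
\]
The last sum is bounded uniformly in $n$, because the $u_j^2$ form an arithmetic progression with step $4\log2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\cG_n$ be regular and $M_n\to\infty$.
\begin{enumerate}
\item[(i)] If $M_n\log n/n^2\to\infty$ and $b_n\to\infty$, there are $M_n$-tests with $P_0\{\text{reject}\}\to0$ and
\[
 P_\xi\{\text{reject}\}\ge\Phi\big(|\ip{\xi}{g}|-u_j-b_n/\sqrt{u_j}\big)-o(1),
\]
uniformly over all $\xi\in\R^{I_n}$, all $j$, and all $g$ in cells of level $j$.
\item[(ii)] If $A_n-2\sqrt{\log n}\to\infty$ and $M_nA_n^2/n^2\to\infty$, there are asymptotically powerful $M_n$-tests against $\cX(A_n)$.
\item[(iii)] There is $C_1=C_1(K)$ such that, if $M_n\le n^2$ and $M_nA_n^2\ge C_1n^2\log M_n$, there are asymptotically powerful nonadaptive $M_n$-tests against $\cX(A_n)$.
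\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put
\[
 L:=\log n,\qquad\theta:=\max\big\{(n^2/(ML))^{1/2},\,L^{-1/2}\big\}\to0,\qquad W:=\theta L/64 .
\]
Call a cell of level $j$ \emph{fine} if $K(j+1)\le W/2$, and \emph{coarse} otherwise. By \eqref{eq:groups}, the fine cells form at most $1+C\theta M=o(M)$ groups. By (R1), there are at most $Cn^2e^{-c\sqrt L}$ coarse cells. The test has two stages.
\begin{enumerate}
\item[1.] Screen each group at height $\sqrt L$, stopping after at most $\lceil L\rceil$ probes.
\item[2.] Apply Lemma \ref{lem:estimate} with $r=\lceil L^6\rceil$ and $\epsilon=L^{-2}$ to each coarse cell and each group that was not discarded. Reject if one of these sets has $\hat Q>L^2$, or has $|\hat c_g|>u_j+(b-1)/\sqrt{u_j}$ for some $g$ of level $j$.
\end{enumerate}
If the procedure asks for more than $M$ probes, we stop and reject. This makes it an $M$-test. For every $x$, all estimates in the second stage hold except with probability at most $n^Ce^{-L^2/8}=o(1)$.

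Let $\xi=0$ and put $p:=e^{-\sqrt L/128}$. By Lemma \ref{lem:screen}, the procedure without the bound $M$ spends an expected number of at most
\[
 2+\lceil L\rceil p+r(p+e^{-2L})=2+o(1)
\]
probes on each group. The coarse cells require at most $Crn^2e^{-c\sqrt L}=o(M)$ probes in total. By Markov's inequality, the bound $M$ is exceeded with probability $o(1)$.

There are $O(n^2)$ groups and coarse cells, each of weight $O(L)$. By Lemma \ref{lem:noise}, with probability tending to one they all satisfy $Q_\cC(z)\le L^2/2$. Then $\hat Q\le L^2$ and $|\hat c_g-\ip{z}{g}|\le1/L\le1/\sqrt{u_j}$. Lemma \ref{lem:null}, with $b-2$ in place of $b$, now gives $P_0\{\text{reject}\}\to0$.

Let $\xi$ be arbitrary and let $g$ have level $j$. The event $|\ip{x}{g}|>u_j+b/\sqrt{u_j}$ has probability at least $\Phi(|\ip{\xi}{g}|-u_j-b/\sqrt{u_j})$. Fix $x$ in this event. Since exceeding $M$ leads to rejection, we may ignore that bound. If the cell of $g$ is fine, then $j\le W=o(L)$, so $u_j\ge\sqrt L$. Its group therefore reaches the second stage with probability at least $1-4\sqrt\theta$. A coarse cell always reaches it. Suppose that the estimates hold there. Either $\hat Q>L^2$, or $Q_\cC(x)\le2L^2$ and hence $|\hat c_g-\ip{x}{g}|\le\sqrt2/L\le1/\sqrt{u_j}$. In both cases the test rejects.

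(ii) We must show that the infimum of the risks of $M$-tests tends to zero. By passing to subsequences, we may assume that $A^2/\log n$ is bounded or tends to infinity. In the first case we apply (i) with $b=(A-2\sqrt{\log n})^{1/2}$ and use $u_j\le2\sqrt{\log n}+o(1)$.

In the second case, let $\theta\to0$ so slowly that $\theta A^2/\log n\to\infty$ and $\theta MA^2/n^2\to\infty$. By \eqref{eq:groups} with $W=\theta A^2/256$, all cells can be merged into $o(M)$ groups. Screen each group at height $A/2$ until it is discarded, and reject if this asks for more than $M$ probes in total. Under $P_0$, all groups are quiet with probability at least $1-Cn^2e^{-\theta A^2/512}\to1$, and then the expected number of probes is $o(M)$. If $|\ip{\xi}{g}|\ge A$, then $|\ip{x}{g}|\ge A/2$ with probability at least $\Phi(A/2)$. In that event the group of $g$ is never discarded, except with probability $4\sqrt\theta$, and the test rejects.

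(iii) Since $(\log M)/M$ decreases for $M\ge3$, we have $A^2\ge2C_1\log n$. Let $\theta=1/12$ and $W=\theta A^2/256$. If $C_1$ is large, then \eqref{eq:groups} applies to all cells and gives at most $1+M/(2\log M)$ groups. Take $r=\lceil\log M\rceil$ probes of each group, which makes at most $M$ probes for large $M$. Reject if some group has $S_r\ge\theta rA^2/4$. By Lemma \ref{lem:screen} the risk is at most
\[
 Cn^2e^{-\theta A^2/512}+Me^{-2r}+\Phi(-A/2)+2^{-r},
\]
which tends to zero if $C_1$ is large.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

The converse statements rest on a distribution of signals that favors no direction.

\begin{definition}
A random unit vector $g$ with finitely many values is \emph{$N$-spread} if $\E\ip{g}{v}^2\le\|v\|^2/N$ for all $v$.
\end{definition}

In this case $\E\|\Pi g\|^2\le m/N$ for every orthogonal projection $\Pi$ of rank $m$. Throughout this subsection, $g=g_n$ is $N_n$-spread and independent of $z$, and $N_n\to\infty$. We write $g'$ for an independent copy of $g$. Risks are taken against the set of values of $A_ng$.

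\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item[(i)] Every test has risk at least $\Phi(\sqrt{2\log N}-A)-o(1)$.
\item[(ii)] Every $M$-test has risk at least $\frac12\exp(-MA^2/(2N))$.
\item[(iii)] If $M\to\infty$ and $MA^2\le\frac14N\log M$, every nonadaptive $M$-test has risk at least $\frac12-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (iii) use the standard truncated second moment method. If $Z\ge0$ is bounded above by the likelihood ratio of the mixture over $g$, then the risk is at least $\E_0\min(1,Z)\ge\E_0Z-(\Var_0Z)^{1/2}$.

(i) We may assume $A\le2\sqrt{\log N}$, since otherwise the claim is trivial. Let $\delta:=(\log N)^{-2}$ and $q:=\sqrt{2\log(N\delta^3)}=\sqrt{2\log N}-o(1)$. Put
\[
 Z_g:=e^{A\ip{z}{g}-A^2/2}\,\mathbf 1\{\ip{z}{g}\le q\},\qquad Z:=\E_gZ_g .
\]
Then $\E_0Z=\Phi(q-A)$. With $\rho:=\ip{g}{g'}$, a Gaussian change of measure gives
\[
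 \E_0Z_gZ_{g'}=e^{A^2\rho}\,P\{\max(X,X')\le q-A-A\rho\},
\]
where $X,X'$ are standard normal with correlation $\rho$. Uniformly for $|\rho|\le\delta$, this equals $\Phi(q-A)^2+o(1)$. The event $|\rho|>\delta$ has probability at most $1/(N\delta^2)$, and always $\E_0Z_gZ_{g'}\le e^{Aq-A^2/2}\le e^{q^2/2}=N\delta^3$. Hence $\Var_0Z\to0$.

(ii) We follow the divergence argument of \cite{AC}. We may assume $M\le n^2$. After Gram--Schmidt orthogonalization and padding, the test uses exactly $M$ orthonormal vectors. Given the seed and the past, the $k$th observation is then $\mathcal N(\ip{\xi}{v_k},1)$. The Kullback--Leibler divergence of the law of seed and observations under $P_0$ from their law under $P_{Ag}$ is thus $\frac12A^2\,\E_0\sum_k\ip{g}{v_k}^2$. Its mean over $g$ is at most $MA^2/(2N)$, so the same bound holds for some value of $g$. Finally, two laws at divergence $d$ cannot be tested with total error below $\frac12e^{-d}$ \cite[Lemma 2.6]{Ts}.

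(iii) Fix the seed. The test sees only $\Pi x$ for a projection $\Pi$ of rank at most $M$. Put $\mu:=A\Pi g$ and $\mu':=A\Pi g'$. Then
\[
 \E\|\mu\|^2\le\tfrac14\log M,\qquad \E\ip{\mu}{\mu'}^2\le\frac{A^2}{N}\,\E\|\mu'\|^2\le\frac{\log^2M}{M}.
\]
Let $Z:=\E_g\big[e^{\ip{z}{\mu}-\|\mu\|^2/2}\,\mathbf 1\{\|\mu\|^2\le\frac12\log M\}\big]$. Markov's inequality gives $\E_0Z\ge1/2$. For $|y|\le\frac12\log M$ we have $e^y-1\le|y|+\sqrt M y^2$. Applied to $y=\ip{\mu}{\mu'}$, this gives $\Var_0Z\le(\log M+\log^2M)/\sqrt M\to0$, uniformly in the seed.
\end{proof}

For the GLRT more is true: every asymptotically powerful GLRT gives rise to an approximate net. We use Nazarov's inequality \cite{CCK}. It states that for jointly Gaussian standard normal variables $X_1,\dots,X_m$, real numbers $q_k$ and $d>0$,
\begin{align}\label{eq:nazarov}
 P\{X_k>q_k-d\text{ for some }k\}\le P\{X_k>q_k\text{ for some }k\}+d\,(\sqrt{2\log m}+2).
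\end{align}

\begin{lemma}\label{lem:glrt}
Let $u:=\sqrt{2\log N}$ and $A=(1+\eta)u$, where $\eta=\eta_n\le1$ and $\eta u\to\infty$. Suppose that GLRTs of size $M\le\frac12N\log N$ are asymptotically powerful. Then there are deterministic sets $H_n$ of at most $2M$ vectors such that $P\{\dist(g,H_n)^2<8\eta\}\to1$.
\end{lemma}
\begin{proof}
After including both signs, the test rejects if $\ip{x}{h_k}>q_k$ for some $k\le2M$. Put $L:=\log N$ and $\delta:=L^{-2}$.

We first remove the directions shared by many $h_k$. Let $\Pi$ project onto the eigenspaces of $\sum_kh_kh_k^T$ with eigenvalue greater than $L^8$. Its rank is at most $NL^{-7}$. For those $k$ with $r_k:=\|h_k-\Pi h_k\|\ge\delta/2$, define
\[
 h_k':=(h_k-\Pi h_k)/r_k,\qquad q_k':=(q_k-\ip{\Pi z}{h_k})/r_k .
\]
Let $H_n$ be the set of these $h_k'$. By construction,
\begin{align}\label{eq:besselH}
 \sum_k\ip{v}{h_k'}^2\le4L^{12}\|v\|^2\qquad\text{for all }v .
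\end{align}
Call such an index $k$ \emph{low} if $q_k'<u-1$. The set of low indices depends only on $\Pi z$, which is independent of the variables $\ip{z}{h_k'}$.

We claim that, with probability tending to one, at most $NL^{-5}$ indices are low. Condition on a value of $\Pi z$ for which there are more. By \eqref{eq:besselH}, for each $k$ there are at most $4L^{16}$ indices $l$ with $|\ip{h_k'}{h_l'}|>\delta$. So we can select $m\ge NL^{-21}/4$ low indices with pairwise correlations at most $\delta$. By Slepian's inequality, the maximum of $\ip{z}{h_k'}$ over them stochastically dominates
\[
 \sqrt{1-\delta}\,\max_{1\le l\le m}X_l+\sqrt\delta\,X_0\ \ge\ u-o_P(1),
\]
where the $X_l$ are independent and standard normal. Under $P_0$, the test then rejects with conditional probability $1-o(1)$. Since $P_0\{\text{reject}\}\to0$, the claim follows.

Now let $x=Ag+z$. Call $k$ \emph{near} if $|\ip{g}{h_k}|>\delta$. By \eqref{eq:nazarov} with $d=A\delta$, the probability that an index which is not near causes rejection is at most $P_0\{\text{reject}\}+O(1/L)$. So a near index causes rejection with probability tending to one. Since $g$ is $N$-spread and independent of $z$, Markov's inequality and the claim show that the following also hold with probability tending to one:
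\[
 \|\Pi g\|\le L^{-3},\qquad\text{at most $L^6$ indices are near},\qquad |\ip{g}{h_k'}|<\delta/2\ \text{ for all low }k .
\]
On these events every near $k$ satisfies $|\ip{g}{h_k-\Pi h_k}|\ge\delta/2$. Hence $r_k\ge\delta/2$, and $k$ is not low. If such a $k$ causes rejection, then
\begin{align}\label{eq:reject}
 \ip{x}{h_k'}>q_k'-A\|\Pi g\|/r_k\ge u-1-2A/L\ge u-2 .
\end{align}

Write $h_k'=\rho_kg+(1-\rho_k^2)^{1/2}e_k$ with a unit vector $e_k\perp g$, and let $X$ be the maximum of $|\ip{z}{e_k}|$ over the near indices. These indices depend only on $g$, so $X=O_P(\sqrt{\log L})$. We have $(1-\rho_k^2)^{1/2}X\le A(1-\rho_k)/2+X^2/A$. Therefore, simultaneously for all near $k$,
\[
 \ip{x}{h_k'}\le A-\tfrac12A(1-\rho_k)+X^2/A+|\ip{z}{g}|=A-\tfrac14A\|g-h_k'\|^2+O_P(1).
\]
If $\dist(g,H_n)^2\ge8\eta$, the right side is at most $A(1-2\eta)+O_P(1)\le u-\eta u+O_P(1)$. Since $\eta u\to\infty$, this is compatible with \eqref{eq:reject} only on an event of probability $o(1)$.
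\end{proof}

\subsection{Detecting Shearlet Features}\label{sec:shearlets}

Let $\psi$ be a real Lipschitz function on $\R^2$, supported in $[0,1]^2$, with $\|\psi\|_{L^2}=1$ and
\begin{align}\label{eq:moment}
 \int\psi(y_1,y_2)\,dy_1=0\qquad\text{for all }y_2 .
\end{align}
Condition \eqref{eq:moment} follows from the admissibility condition $\int|\hat\psi(\omega)|^2\omega_1^{-2}\,d\omega<\infty$ for a shearlet, because $\hat\psi$ is continuous. We need it only for the lower bounds.

We write the system of \cite{Pet} in pixel units. For $\lambda=(a,s,t)$ with $1\le a\le n$, $s\in\R$ and $t\in\R^2$, put $\ell:=\sqrt{an}$ and
\[
 T_\lambda(p):=\Big(\frac{p_1-t_1-\frac sn(p_2-t_2)}{a},\ \frac{p_2-t_2}{\ell}\Big),\qquad
 U_\lambda f:=(a\ell)^{-1/2}f\circ T_\lambda .
\]
The operator $U_\lambda$ is unitary on $L^2(\R^2)$. Fix a window size $0<h\le1$ and digitize by
\[
 DF(i):=h^{-2}\int_{i+[-h/2,h/2]^2}F(p)\,dp,\qquad i\in I_n .
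\]
Then $\|DF\|\le\|F\|_{L^2}/h$. The \emph{pixel} $i$ is the unit square centered at $i$. We set $\psi_\lambda:=DU_\lambda\psi$ and
\[
 \SH:=\Big\{g_\lambda:=\frac{\psi_\lambda}{\|\psi_\lambda\|}\ :\ a\in\{1,\dots,n\},\ s\in\Z,\ |s|\le\frac n2,\ t\in I_n,\ \|\psi_\lambda\|\ge c_0\Big\}.
\]
The framework of \cite{Pet} requires unit vectors, and we have made the normalization explicit. The constant $c_0\in(0,1/2]$ is arbitrary. It excludes elements that nearly vanish through averaging or through truncation at the image boundary. From now on, constants may depend on $\psi$, $h$ and $c_0$.

To compare $\lambda$ with another index $\lambda_0=(a_0,s_0,t_0)$, put $\ell_0:=\sqrt{a_0n}$ and define the \emph{relative position}
\[
 w=(\alpha,\beta,\tau):=\big(a/a_0,\ (s-s_0)/\ell_0,\ T_{\lambda_0}(t)\big).
\]
Direct substitution gives $T_{\lambda_0}\circ T_\lambda^{-1}=E_w$, where $E_w(y):=\tau+(\alpha y_1+\beta\sqrt\alpha\,y_2,\sqrt\alpha\,y_2)$. Hence
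\begin{align}\label{eq:relative}
 \psi_\lambda=DU_{\lambda_0}V_w\psi,\qquad V_wf:=\alpha^{-3/4}f\circ E_w^{-1}.
\end{align}

The next lemma supplies all upper bounds. One derivative is just too little to give a bounded weight in two dimensions, and the averaging in $D$ provides the missing decay.

\begin{lemma}\label{lem:regular}
The system $\SH$ is regular, with $g_{a,s,t}$ at level $\lfloor\log_2a\rfloor$. For $0<\epsilon\le1$ it has an $\epsilon$-net with at most $Cn^2\epsilon^{-3}$ elements.
\end{lemma}
\begin{proof}
Clearly $|\SH|\le n^5$. For $2^j\le a<2^{j+1}$ let $a_0:=2^j$. Choose $s_0\in\ell_0\Z$, and then $t_0$ in the lattice $T_{(a_0,s_0,0)}^{-1}(\Z^2)$, such that $w\in[1,2)\times[0,1)^3$. A cell consists of all $g_\lambda$ with the same $\lambda_0$. There are at most $3n/\ell_0$ values of $s_0$, and $|s_0|\le3n/2$. The tiles of the lattice have area $a_0\ell_0$ and diameter $O(n)$, so at most $Cn^2/(a_0\ell_0)$ of them meet $I_n$. The product of the two counts is $Cn^2/a_0^2$, which proves (R1).

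The map $w\mapsto V_w\psi$ is Lipschitz from $[1,2]\times[0,1]^3$ to $L^2$. By \eqref{eq:relative} and $\|\psi_\lambda\|\ge c_0$, we have $\|g_\lambda-g_{\lambda'}\|\le C|w-w'|$ within a cell. This proves (R3). Since $\alpha$ takes at most $2^j$ values, the cell also has an $\epsilon$-net with at most $C2^j\epsilon^{-3}$ elements. Summing with (R1) gives the net of size $Cn^2\epsilon^{-3}$.

It remains to prove (R2). Every element of the cell has the form $DU_{\lambda_0}f$, where $f$ is supported in $[0,5]^2$ and $\|f\|_{H^1}\le C$. Let $\Omega\subset I_n$ be the set of pixels that meet $T_{\lambda_0}^{-1}([0,5]^2)$. Each coordinate of $T_{\lambda_0}$ varies by at most $5/2$ on a pixel. So these pixels are mapped into $S:=[-3,8]^2$, and $|\Omega|\le121a_0\ell_0$. Expand $f=\sum_{k\in\Z^2}f_ke_k$ in the orthonormal basis $e_k(y):=e^{2\pi\mathrm ik\cdot y/11}/11$ of $L^2(S)$. Then
\[
 \sum_k(1+|k|^2)|f_k|^2\le C,\qquad DU_{\lambda_0}f=\sum_kf_k\varphi_k,\quad\text{where }\varphi_k:=\mathbf 1_\Omega\,DU_{\lambda_0}e_k .
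\]
In the variable $p_1$, the function $U_{\lambda_0}e_k$ is an exponential of frequency $k_1/(11a_0)$. Averaging it over an interval of length $h$ gives
\[
 |\varphi_k(i)|\le C(a_0\ell_0)^{-1/2}\min\{1,a_0/|k_1|\},\qquad\text{so}\qquad\|\varphi_k\|^2\le C\min\{1,a_0^2/k_1^2\}.
\]
By the Cauchy--Schwarz inequality, the form $Q(x):=C\sum_k|\ip{x}{\varphi_k}|^2/(1+|k|^2)$ dominates the cell. Its trace is at most
\[
 C\sum_{k\in\Z^2}\frac{\min\{1,a_0^2/k_1^2\}}{1+|k|^2}\le C\sum_{k_1\in\Z}\frac{\min\{1,a_0^2/k_1^2\}}{1+|k_1|}\le C(1+\log a_0).\qedhere
\]
\end{proof}

For the lower bounds we first check that digitization nearly preserves norms once $a$ is large.

\begin{lemma}\label{lem:norm}
Let $\mathcal F\subset L^2([-R,R]^2)$ be relatively compact. As $a\to\infty$, we have $\|DU_\lambda f\|-\|f\|_{L^2}\to0$, uniformly over $f\in\mathcal F$, $n\ge a$, $|s|\le n/2$, and all $t$ with $T_\lambda^{-1}([-R,R]^2)\subset[1,n]^2$.
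\end{lemma}
\begin{proof}
Since $\|DU_\lambda\|\le1/h$, it suffices to treat a single Lipschitz function $f$ supported in $[-R,R]^2$. Consider the step function equal to $DU_\lambda f(i)$ on pixel $i$. It differs from $U_\lambda f$ by at most $C_fa^{-1}(a\ell)^{-1/2}$, and only on a set of area $O(a\ell)$. The two norms therefore differ by $O(1/a)$.
\end{proof}

A \emph{random shearlet of scale $a$} is $g_{a,s,t}$ with $(s,t)$ uniformly distributed on the integer points of $[-n/2,n/2]\times[n/4,3n/4]^2$. By Lemma \ref{lem:norm}, there is an integer $a_*$ such that all these indices satisfy $1/2\le\|\psi_\lambda\|\le2$ whenever $a_*\le a\le n/a_*$.

\begin{lemma}\label{lem:spread}
For $a_*\le a\le n/a_*$, a random shearlet of scale $a$ is $c(n/a)^2$-spread.
\end{lemma}
\begin{proof}
For $\Delta\ge1$ and $l,k\in\Z$ let $\psi^{l,k}(y):=\psi(y_1-\Delta ly_2-k,y_2)$. We first show that
\begin{align}\label{eq:bessel}
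 \sum_{l,k}|\ip{F}{\psi^{l,k}}|^2\le C\int_{\R\times[0,1]}|F|^2\qquad\text{for all }F\in L^2(\R^2).
\end{align}
Let a tilde denote the Fourier transform in the first variable. By \eqref{eq:moment} and the Lipschitz property, $|\tilde\psi(\zeta,y_2)|\le C\min\{|\zeta|,1/|\zeta|\}$. We have $\ip{F}{\psi^{l,k}}=\int B_l(\zeta)e^{2\pi\mathrm ik\zeta}\,d\zeta$ with
\[
 B_l(\zeta):=\int_0^1\tilde F(\zeta,y_2)\,\overline{\tilde\psi(\zeta,y_2)}\,e^{2\pi\mathrm i\zeta\Delta ly_2}\,dy_2 .
\]
For $\nu>0$, the exponentials $e^{2\pi\mathrm i\nu ly}$, $l\in\Z$, have Bessel bound $\lceil\nu\rceil/\nu\le1+1/\nu$ on $[0,1]$, because $\lceil\nu\rceil$ periods cover this interval. Therefore
\[
 \sum_l|B_l(\zeta)|^2\le\frac{C}{1+\zeta^2}\int_0^1|\tilde F(\zeta,y_2)|^2\,dy_2 .
\]
Periodization, Parseval's identity and the Cauchy--Schwarz inequality give
\[
 \sum_k|\ip{F}{\psi^{l,k}}|^2=\int_0^1\Big|\sum_{m\in\Z}B_l(\zeta+m)\Big|^2d\zeta\le C\int_\R(1+\zeta^2)|B_l(\zeta)|^2\,d\zeta .
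\]
Summing over $l$ proves \eqref{eq:bessel}.

Now fix $t_2$, and restrict $s$ to a residue class modulo $\lceil\ell\rceil$ and $t_1$ to a residue class modulo $a$. If $\lambda_0$ is one of these indices, then by \eqref{eq:relative} the corresponding $\psi_\lambda$ are the vectors $DU_{\lambda_0}\psi^{l,k}$ with $\Delta=\lceil\ell\rceil/\ell$. By \eqref{eq:bessel} with $F=U_{\lambda_0}^*D^*v$, they contribute at most $C\int_{\R\times[t_2,t_2+\ell]}|D^*v|^2$ to $\sum_{s,t}\ip{v}{\psi_\lambda}^2$. Summing over the $a\lceil\ell\rceil$ classes and over $t_2$ yields
\[
 \sum_{s,t}\ip{v}{\psi_{a,s,t}}^2\le Ca\ell^2\|D^*v\|_{L^2}^2\le Ca^2n\|v\|^2 .
\]
The random shearlet is uniform on at least $cn^3$ indices, each with $\|\psi_\lambda\|\ge1/2$. This proves the claim.
\end{proof}

At a fixed scale, the translation $t_1$ cannot be refined below one pixel. The system nevertheless has three effective parameters, because a step along a slanted shearlet changes its offset from the pixel grid.

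\begin{lemma}\label{lem:collision}
There is a fixed scale $a\ge a_*$ such that, for large $n$ and $n^{-1/4}\le\epsilon\le1$, two independent random shearlets of scale $a$ satisfy
\[
 P\{\|g-g'\|\le\epsilon\}\le C\epsilon^3/n^2 .
\]
\end{lemma}
\begin{proof}
Let $\|g_\lambda-g_{\lambda'}\|\le\epsilon\le1$, and let $w=(1,\beta,\tau)$ be the position of $\lambda'$ relative to $\lambda$. We show that $|(\beta,\tau)|\le C\epsilon$ and then count such pairs.

We have $\ip{\psi_\lambda}{\psi_{\lambda'}}\ge1/8$, and the entries of both vectors are at most $\|\psi\|_\infty(a\ell)^{-1/2}$ in absolute value. A pixel at which both are nonzero lies in $T_\lambda^{-1}(S\cap E_wS)$, where $S=[-3,8]^2$. Hence $S\cap E_wS$ has area at least $1/(8\|\psi\|_\infty^2)$. This area is at most $121/|\beta|$, and it is zero if $|\tau|>C(1+|\beta|)$. Thus $|(\beta,\tau)|\le R_0$, with $R_0$ independent of $a$ and $n$.

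Consider the family $\mathcal F$ of all functions
\[
 \frac{V_{(1,\beta,\tau)}\psi-\kappa\psi}{|(\beta,\tau)|+|\kappa-1|},\qquad|(\beta,\tau)|\le R_0,\quad\tfrac14\le\kappa\le4,\quad(\beta,\tau,\kappa)\ne(0,0,1).
\]
No member is zero. This is clear if $(\beta,\tau)=0$. Otherwise almost every orbit of $E_w$ is unbounded, so the bounded open set $\{\psi\ne0\}$ cannot be invariant under $E_w$.

Since $\psi$ is Lipschitz with compact support, $(\beta,\tau)\mapsto V_{(1,\beta,\tau)}\psi$ is differentiable in $L^2$ at the origin. So $\mathcal F$ is relatively compact, and its remaining limit points are of the form
\[
 -X\psi-\kappa'\psi,\qquad X:=(\beta y_2+\tau_1)\partial_1+\tau_2\partial_2,\qquad|(\beta,\tau)|+|\kappa'|=1 .
\]
Suppose that such a function vanishes. The field $X$ is divergence free, so $\ip{X\psi}{\psi}=0$. Hence $\kappa'=0$ and $X\psi=0$. Then $\psi$ is invariant under the time-one flow of $X$, which is a map $E_{(1,\beta',\tau')}$ other than the identity. We have just excluded this. It follows that $\inf_{f\in\mathcal F}\|f\|_{L^2}>0$.

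By Lemma \ref{lem:norm} we can fix $a\ge a_*$ such that $\|DU_\lambda f\|\ge c$ for all $f\in\mathcal F$ and all large $n$. With $\kappa:=\|\psi_{\lambda'}\|/\|\psi_\lambda\|$, equation \eqref{eq:relative} gives
\[
 c\,|(\beta,\tau)|\le\|\psi_{\lambda'}-\kappa\psi_\lambda\|=\|\psi_{\lambda'}\|\,\|g_{\lambda'}-g_\lambda\|\le2\epsilon .
\]

In terms of $d:=t'-t$, this implies
\[
 |s'-s|\le C\epsilon\sqrt n,\qquad|d_2|\le C\epsilon\sqrt n,\qquad|d_1-sd_2/n|\le C\epsilon .
\]
For $d_2=0$ there are $O(n)$ admissible pairs $(s,d_1)$. For $d_2\ne0$ there are $O(|d_2|)$ values of $d_1$, each with at most $1+C\epsilon n/|d_2|$ values of $s$, and hence $O(\epsilon n)$ pairs. As $\epsilon\ge n^{-1/4}$, the number of choices of $(s,d)$ is $O(n+\epsilon^2n^{3/2})=O(\epsilon^2n^{3/2})$. There are at most $n^2$ choices of $t$ and $O(\epsilon\sqrt n)$ choices of $s'$. This leaves $O(\epsilon^3n^4)$ pairs $(\lambda,\lambda')$ out of at least $cn^6$.
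\end{proof}

We can now state and prove the main result. Put $u(a):=2\sqrt{\log(en/a)}$.

\begin{theorem}\label{thm:main}
Let $\psi$ be a Lipschitz shearlet as above and $\cG_n=\SH$. There are constants $c,C>0$ for which the following statements hold.
\begin{enumerate}
\item[(a)] Let $M_n\to\infty$. Asymptotically powerful $M_n$-tests against $\cX(A_n)$ exist if and only if
\[
 A_n-2\sqrt{\log n}\to\infty\qquad\text{and}\qquad M_nA_n^2/n^2\to\infty .
\]
\item[(b)] If $M_n\log n/n^2\to\infty$ and $b_n\to\infty$, there are $M_n$-tests with $P_0\{\text{reject}\}\to0$ and
\[
 P_\xi\{\text{reject}\}\ge\Phi\Big(|\ip{\xi}{g_{a,s,t}}|-u(a)-\frac{b_n}{\sqrt{u(a)}}\Big)-o(1),
\]
uniformly over all $\xi\in\R^{I_n}$ and $g_{a,s,t}\in\SH$. Conversely, let $a_*\le a_n=o(n)$ and $A_n\ge0$. Then all tests with $P_0\{\text{reject}\}\to0$, even those that see the whole image, satisfy
\[
 \min_{s,t}P_{A_ng_{a_n,s,t}}\{\text{reject}\}\le\Phi\big(A_n-u(a_n)\big)+o(1).
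\]
\item[(c)] Let $M_n\to\infty$ and $M_n\le n^2$. Asymptotically powerful nonadaptive $M_n$-tests against $\cX(A_n)$ exist if $M_nA_n^2\ge Cn^2\log M_n$. They do not exist if $M_nA_n^2\le cn^2\log M_n$.
\item[(d)] Let $A_n=(1+\eta_n)\,2\sqrt{\log n}$, where $\eta_n\le1/64$ and $\eta_n\sqrt{\log n}\to\infty$. There are subsystems of $\SH$ with at most $Cn^2\eta_n^{-3/2}$ elements whose GLRTs are asymptotically powerful against $\cX^\circ(A_n)$. No GLRTs of size at most $cn^2\eta_n^{-3/2}$ have this property, whatever their vectors and thresholds.
\item[(e)] For large $n$ and $n^{-1/4}\le\epsilon\le1/2$, the smallest $\epsilon$-net of $\SH$ has between $cn^2\epsilon^{-3}$ and $Cn^2\epsilon^{-3}$ elements.
\end{enumerate}
Statements (a) and (c) also hold with $\cX^\circ(A_n)$ in place of $\cX(A_n)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:regular}, the tests in (a), (b) and (c) are provided by Theorem \ref{thm:upper}. For (b) we apply it with $b_n-1$ and use that $0\le u_j-u(a)\le1/\sqrt{u(a)}$ for $2^j\le a<2^{j+1}$.

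By Lemma \ref{lem:spread}, a random shearlet of any fixed scale $a\ge a_*$ is $N$-spread with $N=cn^2$. For this $N$,
\begin{align}\label{eq:logN}
 \sqrt{2\log N}=2\sqrt{\log n}+O\big(1/\sqrt{\log n}\big).
\end{align}
If one of the conditions in (a) fails, then Lemma \ref{lem:lower}(i) or (ii) keeps the risk against $\cX^\circ(A_n)$ bounded away from zero along a subsequence. Lemma \ref{lem:lower}(iii) gives the converse in (c). For the converse in (b) we apply Lemma \ref{lem:lower}(i) at scale $a_n$, where $N=c(n/a_n)^2\to\infty$ and $\sqrt{2\log N}=u(a_n)+o(1)$.

The upper bound in (e) is part of Lemma \ref{lem:regular}. For the lower bound, let $g,g'$ be as in Lemma \ref{lem:collision}, and suppose that $m$ balls of radius $\epsilon$, with arbitrary centers, contain $g$ with probability at least $1/2$. Split their union into $m$ disjoint parts, one inside each ball. By the Cauchy--Schwarz inequality, $g$ and $g'$ lie in the same part with probability at least $1/(4m)$. Lemma \ref{lem:collision}, applied with $2\epsilon$, gives
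\begin{align}\label{eq:cover}
 m\ge cn^2\epsilon^{-3}.
\end{align}

For (d), take a $\sqrt\eta$-net with at most $Cn^2\eta^{-3/2}=o(n^2(\log n)^{3/4})$ elements. Use the common threshold $q:=\sqrt{2\log(n^2\log n)}=2\sqrt{\log n}+o(1)$. A union bound gives $P_0\{\text{reject}\}\to0$. Every $g\in\SH$ has correlation at least $1-\eta/2$ with some element of the net, and
\[
 A(1-\eta/2)-q\ge\tfrac12\eta\sqrt{\log n}-o(1)\to\infty .
\]
So these GLRTs are asymptotically powerful.

Conversely, suppose that GLRTs of size $M\le n^2\eta^{-3/2}$ are asymptotically powerful. Take $g$ as in Lemma \ref{lem:collision}, with $N=cn^2$. Then $M\le\frac12N\log N$ for large $n$. By \eqref{eq:logN}, we have $A=(1+\eta')\sqrt{2\log N}$ with $\eta/2\le\eta'\le2\eta$. Lemma \ref{lem:glrt} yields at most $2M$ balls of radius $4\sqrt\eta\le1/2$ that contain $g$ with probability tending to one. Now \eqref{eq:cover} gives $M\ge c'n^2\eta^{-3/2}$ for large $n$, with a constant $c'>0$. Any $c<\min\{1,c'\}$ has the required property.
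\end{proof}

For fixed $\eta\le1$ and $K\ge1$, a GLRT with $O(n^2)$ shearlets also detects all $\xi\in\cX(A_n)$ with $\|\xi\|\le KA_n$, where $A_n=(1+\eta)\,2\sqrt{\log n}$. Indeed, an $\eta/(4K)$-net retains a coefficient of size $(1-\eta/4)A_n\ge(1+\eta/2)\,2\sqrt{\log n}$, and the threshold $q$ above applies. The grid of \cite{Pet} already has $O(n^2)$ elements when its scales are summed as a geometric series. Part (c) shows that no nonadaptive test improves on this order, and part (a) shows by how much an adaptive test does.

\subsection{Open Questions}

\noindent\emph{Can the probes be shearlets?}

\noindent
The tests of Theorem \ref{thm:upper} use random vectors. We do not know how many adaptively chosen coefficients from $\SH$ itself are needed near the detection boundary. Theorem \ref{thm:main} shows that $O(n^2/\log n)$ are not enough, and the answer may depend on the number of vanishing moments of $\psi$.

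\medskip
\noindent\emph{How large must a GLRT be for signals of unrestricted norm?}

\noindent
The upper bound in Theorem \ref{thm:main}(d) concerns multiples of single shearlets. For the whole class $\cX(A_n)$, the size of the smallest subsystem with an asymptotically powerful GLRT remains open.

\medskip
\noindent\emph{What are the constants?}

\noindent
Parts (a) and (b) of Theorem \ref{thm:main} are exact, while parts (c), (d) and (e) determine only orders of magnitude. It would be useful to know the best constants and which generators minimize them.

\end{document}
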